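# Random Heisenberg Time and the Melting of Eigenvalue Crystals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the eigenvalue crystals belonging to different cycles of a permutation interact under a random perturbation. For any $d\times d$ unitary perturbed by unitary Brownian motion, we show that the spectral form factor is exactly a ramp and plateau with a *random* Heisenberg time of mean $d$, plus a Bragg term proportional to the distribution of that time. For a permutation $S$ with independent uniform phases, this time is a sum of independent critical branching populations. The formula holds asymptotically for the model $e^{-igH}S$ of Trunin and Huse when $g^4d\le(\log d)^{1/3}$, with three consequences in that range. At fixed $g^2d$, macroscopic cycles produce Bragg peaks at sums of their lengths. For a typical permutation, a Bragg peak survives far beyond $g\sim d^{-1/2}$ and fades only at $g\sim d^{-1/4}$. For certain permutations with equal cycles, the peaks disappear and then reappear as $g$ increases.

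***Introduction***—The spectral form factor (SFF) of a $d\times d$ random unitary,

$$K(t)=\big\langle|\mathrm{Tr}\,U^t|^2\big\rangle,\qquad t=1,2,\dots,\tag{1}$$

is a basic probe of quantum chaos. In the circular unitary ensemble (CUE) it equals $\min(t,d)$, a ramp that meets a plateau at the Heisenberg time $t_H=d$. Trunin and Huse [1] recently studied nearly crystalline spectra, whose SFFs instead show Bragg peaks damped by a Debye-Waller factor. The effect of dephasing on such peaks was examined in Ref. [2].

One of the models of Ref. [1] is the perturbed permutation

$$U=e^{-igH}S,\qquad S|k\rangle=e^{i\phi_k}|\pi(k)\rangle .\tag{2}$$

Here $H$ is drawn from the Gaussian unitary ensemble (GUE) with $\langle|H_{ab}|^2\rangle=1/d$, and the phases $\phi_k$ are independent and uniform. The permutation $\pi$ is fixed and has cycle lengths $d_1,\dots,d_N$. At $g=0$, each cycle contributes its own lattice of levels [3]. Reference [1] treats these lattices as independent for $g^2d\ll1$ and argues that the CUE is recovered for $g^2d\gg1$.

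However, a typical permutation has cycles on all scales, and their lattices interpenetrate. What do these crystals do to each other once they are coupled, and do they all melt at the same $g$?

In this Letter, we answer this question by an exact formula for a Brownian version of model (2) and a comparison theorem that carries the formula to model (2) itself. Dyson's Brownian motion [4] has been solved for a single lattice [5–7], for Poisson levels [8,9], and for $S=1$ [10]. For Hermitian matrices, Brézin and Hikami [11] gave contour integrals valid for any initial spectrum, and our calculation starts from the circular analog of their method. The new step is to recognize the result as an average over a probability distribution, which allows us to control arbitrary cycle structures at each integer time. Proofs are given in the Supplemental Material.

***Random Heisenberg time***—Let $V_s$ be Brownian motion on $U(d)$, that is, the $n\to\infty$ limit of $\prod_{j=1}^n\exp(-i\sqrt{sd/n}\,H_j)$ with independent copies $H_j$ of $H$. We denote the SFF of $U=V_sS$ by $K_s(t)$.

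**Theorem 1.** *Let $S$ be any fixed $d\times d$ unitary, let $s>0$, and let $t\ge1$ be an integer. Put $r=e^{-st/2}$ and*

$$\Theta(u)=\frac{\det(r-uS)}{\det(1-ruS)}=\sum_{k\ge0}\theta_ku^k .\tag{3}$$

*Then $\mathbb P(T=k)=|\theta_k|^2$ defines a random integer $T$ with*

$$\mathbb E\,T=d,\qquad \operatorname{Var}T=2\sum_{k\ge1}e^{-stk}\,|\mathrm{Tr}\,S^k|^2,\tag{4}$$

*and*

$$K_s(t)=R(t)+B(t),\qquad R(t)=\mathbb E\min(t,T),\qquad B(t)=\frac{\mathbb P(T=t)}{4\sinh^2(st/2)} .\tag{5}$$

*The term $R(t)$ is the variance of $\mathrm{Tr}\,U^t$, and $B(t)=|\langle\mathrm{Tr}\,U^t\rangle|^2$.*

Thus the diffuse part $R$ is the CUE form factor with $t_H$ replaced by $T$, while the Bragg part $B$ displays the distribution of $T$. Note that this distribution depends on $t$. The mean of $T$ is a winding number, by the same mechanism that quantizes mean return times of monitored quantum walks [12]. For $S=1$, the large-$d$ formula in Theorem 1.5 of Ref. [10] already has the shape of $R(t)$.

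Since $\min(t,\cdot)$ is concave, nondecreasing and 1-Lipschitz, every $S$ satisfies

$$0\le\min(t,d)-R(t)\le\tfrac12\sqrt{\operatorname{Var}T}.\tag{6}$$

***Perturbed permutation***—Now let $S$ be as in Eq. (2). Cycle $i$ contributes to $\Theta$ the factor

$$\frac{r_i-v_i}{1-r_iv_i}=r_i-(1-r_i^2)\sum_{n\ge1}r_i^{\,n-1}v_i^n,\qquad r_i=r^{d_i},\quad v_i=e^{i\Phi_i}u^{d_i},$$

where $\Phi_i$ is the sum of the phases on that cycle. Averaging over the independent uniform $\Phi_i$ removes all cross terms from $|\theta_k|^2$. Hence Eq. (5) also holds for the phase-averaged SFF, with

$$T=\sum_{i=1}^Nd_iZ_i,\qquad \mathbb P(Z_i=n)=p_{std_i}(n).\tag{7}$$

The $Z_i$ are independent, and

$$p_x(0)=e^{-x},\qquad p_x(n)=(1-e^{-x})^2e^{-(n-1)x}\quad(n\ge1).$$

This is the law of a critical birth-death population with unit rates, started from one individual and observed at time $1/(e^x-1)$. Short cycles typically die out, and long cycles typically count exactly once. In particular,

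$$\operatorname{Var}T=\sum_i\frac{2d_i^2}{e^{std_i}-1}\le\frac{2d}{st}.\tag{8}$$

From now on, $K_s$, $R$ and $B$ include the phase average. We match the two models by

$$sd=-6\log(1-g^2/6)=g^2+O(g^4),\tag{9}$$

and write $\kappa=g^2d$ and $\tau=t/d$.

**Theorem 2.** *Suppose that $g^4d\le(\log d)^{1/3}$ and that $d$ is sufficiently large. For every permutation and every $t\ge1$, the SFF of model (2) satisfies*

$$|K(t)-K_s(t)|\le C\,d^{-1/100}\,[K_s(t)+d],\tag{10}$$

*where $C$ is an absolute constant. If $g^4d\log d\to0$, then also $K(t)=[1+o(1)]K_s(t)+O(d^{-10})$ uniformly in $t$.*

***Combination peaks***—Fix $\kappa>0$ and $N$, and let $d_i/d\to a_i>0$. For $\tau$ in a compact subset of $(0,\infty)$, Eqs. (5), (7) and (10) give

$$\frac{K(t)}{d^2}=\frac{e^{-\kappa\tau^2}}{(\kappa\tau)^2}\sum_{\substack{n_1,\dots,n_N\ge0\\ \sum_in_id_i=t}}\ \prod_{i:\,n_i>0}4\sinh^2\frac{\kappa\tau a_i}2\prod_{i:\,n_i=0}e^{-\kappa\tau a_i}+o(1).\tag{11}$$

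So the crystals are not independent. Every nonnegative integer combination of the cycle lengths carries a peak of order $d^2$. At all other times, $K(t)=R(t)+o(d)=O(d)$. In particular, differences of cycle lengths produce no peaks of their own. A similar one-sided rule governs the Fourier quasicrystals of Kurasov and Sarnak [13].

The factor $e^{-\kappa\tau^2}=e^{-g^2t^2/d}$ is the Debye-Waller factor of Ref. [1]. For $\kappa\tau\ll1$, a peak that mixes $k$ cycles is further suppressed by $(\kappa\tau)^{2k-2}$, which is why first-order perturbation theory sees only $k=1$. With two cycles, for example, the term $n_1=n_2=1$ contributes

$$d^2\left[\frac{(1-e^{-\kappa a_1})(1-e^{-\kappa a_2})}{\kappa}\right]^2$$

at $t=d_1+d_2=d$. This peak is created by the perturbation, and it decays only algebraically at large $\kappa$.

***Bragg peaks at strong coupling***—We now let $d\to\infty$ with $g\to0$ and $\kappa\to\infty$. Equations (6) and (8) bound $\min(t,d)-R(t)$ by $d\min[\tau,(\kappa\tau)^{-1/2}]\le d\kappa^{-1/3}$. Therefore, uniformly in $t$ and in the permutation,

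$$K(t)=\min(t,d)+B(t)+o\big(d+B(t)\big).\tag{12}$$

This holds for model (2) in the range of Theorem 2, and for the Brownian model without that restriction.

A single cycle illustrates what remains. For $t<d$, Eq. (5) gives $K_s(t)=t(1-e^{-sdt})$. The ramp thus sets in at $t\sim g^{-2}$, earlier than the estimate $\sqrt d/g$ of Ref. [1]. At $t=d$, however, $B(d)\sim g^{-4}$, reflecting the known slow relaxation of a lattice [5,7]. For $d=512$ and $g=1/8$, the exact formula gives $K_s(d)\approx9d$.

The next theorem shows that this total weight is the same for all permutations, and that a typical permutation keeps a finite fraction of it in one peak.

**Theorem 3.** *Let $g\to0$ and $\kappa\to\infty$, and fix $0<\delta<1$.*

*(a) For every sequence of permutations,*

$$g^4\sum_{t\ge\delta d}B(t)\longrightarrow1 .\tag{13}$$

*The limit is unchanged if the sum is further restricted to $|t-d|\le\Omega\sqrt d/g$, for any $\Omega\to\infty$.*

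*(b) Draw $\pi$ uniformly at random and hold it fixed. Let $t_\pi$ be the total length of its cycles longer than $x_*/g^2$, where $x_*=2\log\frac{1+\sqrt5}2$. With probability tending to one, the maximum of $B(t)$ over $t\ge\delta d$ is attained at $t_\pi$. Moreover, $t_\pi/d\to1$ in probability, and in distribution*

$$g^4B(t_\pi)\longrightarrow\mathcal H=\prod_{x\in\Pi}\max\{e^{-x},(1-e^{-x})^2\}.\tag{14}$$

*Here $\Pi$ is a Poisson process on $(0,\infty)$ with intensity $\mathrm dx/x$, and $0<\mathcal H<1$ almost surely.*

The total weight $g^{-4}=d^2/\kappa^2$ is $o(d^2)$. Averaging Eq. (12) over a time window of length proportional to $d$ within $t\ge\delta d$ therefore gives the CUE result, in agreement with Ref. [1]. At individual times the conclusion is different, since

$$\frac{K(t_\pi)}d\approx1+\frac{\mathcal H}{g^4d}.$$

For a typical permutation, this peak is much higher than the plateau throughout $d^{-1/2}\ll g\ll d^{-1/4}$. Conversely, $B(t)\le(\delta g^2)^{-2}$ for every permutation and all $t\ge\delta d$. Wherever Eq. (12) applies, all these peaks become negligible once $g^4d\to\infty$.

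***Reentrant peaks***—The sum rule fixes the total weight but not the number of peaks that share it. By Eq. (4), the spread of $T$ is set by the unperturbed SFF at early times, in the spirit of the Andreev-Altshuler relation between short times and the Heisenberg time [14]. If $S$ has no short cycles, increasing $g$ can therefore collect many small peaks into a single one.

**Theorem 4.** *Let all cycles have the same length $\ell=d^{\,a+o(1)}$, and let $g=d^{-b}$, with $0<a<1$ and $0<b<1/2$. Then*

$$B(d)\sim\begin{cases}\dfrac{\ell}{g^3\sqrt{4\pi d}},&a<2b,\\[2mm] g^{-4},&a>2b.\end{cases}\tag{15}$$

*In both cases, $\max_{t\ge\delta d}B(t)=O(B(d))$ for each fixed $0<\delta<1$.*

Choose $1/2<a<3/5$. As $g$ increases, Eqs. (12) and (15) show that model (2) passes through three regimes:

| Range of $b$ | SFF for $t\ge\delta d$ |
|---|---|
| $\frac12-\frac a3<b<\frac12$ | $K(d)/d\to\infty$ |
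| $\frac a2<b<\frac12-\frac a3$ | $K(t)/\min(t,d)\to1$ uniformly |
| $\frac14<b<\frac a2$ | $K(d)/d\to\infty$ |

So a stronger perturbation restores a diverging Bragg peak to an SFF that had already taken the CUE form.

***Conclusion***—The SFF of any unitary under Brownian perturbation is determined by one random integer of mean $d$. For a permutation with random phases, this integer shows that the crystals of different cycles combine, and that the melting involves two scales. The diffuse background has the CUE form once $g\gg d^{-1/2}$, whereas the tallest Bragg peak of a typical permutation persists until $g\sim d^{-1/4}$.

Two extensions remain open. First, for the single exponential $e^{-igH}$, our comparison theorem reaches only slightly past the second scale. At larger $g$ we have proved the absence of peaks only for the Brownian model. Second, the proof uses the unitary invariance of the perturbation. It would be interesting to learn whether the local circuits of Ref. [1] obey the sum rule (13).

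---

# Supplemental Material

The proofs are arranged as follows:

- Sec. I derives the exact SFF (Theorem 1).
- Sec. II compares the GUE and Brownian perturbations (Theorem 2).
- Secs. III and IV prove the sum rule and the law of the tallest peak (Theorem 3).
- Sec. V treats cycles of equal length (Theorem 4).

The positive constants $c$ and $C$ may change from line to line. In Secs. III–V they may depend on $\delta$.

## I. Exact spectral form factor

Let $z_j=e^{iE_j}$ be the eigenvalues of $S$. Each factor $(r-uz_j)/(1-ruz_j)$ has modulus one for $|u|=1$, so Parseval's identity gives $\sum_k|\theta_k|^2=1$. For $u=e^{i\alpha}$,

$$\frac{u\Theta'(u)}{\Theta(u)}=\sum_jP_r(E_j+\alpha),\qquad P_r(\alpha)=\frac{1-r^2}{|1-re^{i\alpha}|^2}=\sum_{k\in\mathbb Z}r^{|k|}e^{ik\alpha}.\tag{S1}$$

By Parseval again, $\mathbb ET$ and $\mathbb ET^2$ are the averages over $\alpha$ of this function and of its square. This proves Eq. (4).

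To prove Eq. (5), we may assume by continuity that the $z_j$ are distinct. Put $\rho=(\frac{d-1}2,\dots,-\frac{d-1}2)$ and

$$\Delta(E)=\det(e^{i\rho_aE_j})\propto\prod_{j<l}\sin\frac{E_j-E_l}2 .$$

The characters of $U(d)$ are eigenfunctions of the heat semigroup:

$$\langle\chi_\lambda(V_sS)\rangle=e^{-s(|\lambda+\rho|^2-|\rho|^2)/2}\chi_\lambda(S).$$

Let $F=\sum_{m\in\mathbb Z^d}c_me^{im\cdot E}$ be a symmetric trigonometric polynomial. By Weyl's character formula, averaging multiplies each Fourier mode $e^{ip\cdot E}$ of $\Delta F$ by $e^{-s(|p|^2-|\rho|^2)/2}$. Writing $p$ as $m$ plus a permutation of $\rho$, we obtain

$$\langle F(V_sS)\rangle=\sum_mc_m\,e^{im\cdot E-s|m|^2/2}\,\frac{\Delta(E+ism)}{\Delta(E)}.\tag{S2}$$

Set

$$q=r^2,\qquad b_j=rz_j,\qquad A_j=\prod_{l\ne j}\frac{qz_j-z_l}{r(z_j-z_l)}.$$

The function $\Theta(1/w)=\prod_l(rw-z_l)/(w-rz_l)$ has simple poles at $w=b_j$, with residues $(q-1)z_jA_j$. Hence

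$$\theta_k=(q-1)\sum_jz_jA_jb_j^{\,k-1},\qquad k\ge1.\tag{S3}$$

For $m=te_j$, the ratio in Eq. (S2) equals $A_j$. Therefore

$$\langle\mathrm{Tr}\,U^t\rangle=\sum_jb_j^tA_j=-\frac{\theta_t}{2\sinh(st/2)},\tag{S4}$$

whose squared modulus is $B(t)$.

For $m=t(e_j-e_l)$ with $j\ne l$, put $y=z_j\bar z_l$. The ratio in Eq. (S2) differs from $A_j\bar A_l$ only in the factor belonging to the pair $(j,l)$, and it equals

$$A_j\bar A_l\,\frac{(1-q^2y)(1-y)}{(1-qy)^2}=A_j\bar A_l\left[1-\frac{(1-q)^2z_j\bar z_l}{(1-b_j\bar b_l)^2}\right].$$

This expression vanishes for $j=l$, so we may sum over all pairs. Adding the $d$ diagonal terms of $|\mathrm{Tr}\,U^t|^2$ gives

$$K_s(t)=d+B(t)-(1-q)^2\sum_{j,l}\frac{z_jA_jb_j^t\;\overline{z_lA_lb_l^t}}{(1-b_j\bar b_l)^2}.$$

Expand $(1-b_j\bar b_l)^{-2}=\sum_{n\ge1}n(b_j\bar b_l)^{n-1}$ and apply Eq. (S3). The subtracted term becomes

$$\sum_{n\ge1}n|\theta_{t+n}|^2=\mathbb E(T-t)_+ .$$

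Since $d=\mathbb ET$, we have $d-\mathbb E(T-t)_+=\mathbb E\min(t,T)$. ∎

## II. From the Brownian model to the GUE perturbation

Put $\lambda=g^4d\le(\log d)^{1/3}$ and $Y=\mathrm{Tr}(V_sS)^t$, so that $|Y|\le d$. We call a quantity *negligible* if it is $O(d^{-k})$ for every $k$, uniformly in $g$, $t$ and $\pi$. We represent the GUE model as a reweighting of the Brownian model and then show that the weight decouples from $|Y|^2$.

*Step 1: change of measure.* The eigenphases of $V_u$ start at zero and obey [4,15]

$$\mathrm dx_a=\mathrm d\beta_a+\sum_{b\ne a}\tfrac12\cot\frac{x_a-x_b}2\,\mathrm du,\tag{S5}$$

where the $\beta_a$ are independent standard Brownian motions.

Let $G_u$ be Hermitian Brownian motion with $\langle|(G_u)_{ab}|^2\rangle=u$. Define

$$\mathrm dX=\mathrm dG-\tfrac d{12}X^\circ\,\mathrm du,\qquad X_0=0,$$

where $X^\circ$ is the traceless part of $X$. Then $X_s^\circ$ is a traceless GUE matrix with variance parameter $(6/d)(1-e^{-sd/6})$, which equals $g^2/d$ by Eq. (9). Scalar phases do not affect the SFF, so $e^{iX_s}S$ has the same SFF as model (2).

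The eigenvalues of $X$ obey Eq. (S5) with $\frac12\cot(y/2)$ replaced by $1/y-y/12$. This equation has a solution that is unique in law, also when started at the origin. For the drift $1/y$ this is proved in Ref. [16], and the linear term is added by Girsanov's theorem.

Stop either process when $\max_a|x_a|$ first reaches $10g$. Variation of constants gives $\sup_{u\le s}\|X_u\|\le3\sup_{u\le s}\|G_u\|$. By Lévy's maximal inequality and the tail bound for the GUE norm, $X$ is stopped before time $s$ with probability at most $Ce^{-cd}$.

Since $\frac12\cot(y/2)=1/y-y/12+O(y^3)$, the two drifts differ by $O(dg^3)$ in each coordinate before stopping. Let $L_u=\exp(M_u-\frac12[M]_u)$ be the Girsanov density that changes the first drift into the second up to the stopping time. Its quadratic variation satisfies

$$\frac{\mathrm d[M]_u}{\mathrm du}\le Cd^3g^6\le\frac{C\lambda^2}s .\tag{S6}$$

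The density depends only on the eigenphase path. It therefore preserves the conjugation invariance of $V_s$ and is independent of the phases in $S$. It follows that

$$K(t)=\langle L_s|Y|^2\rangle+\text{negligible}.\tag{S7}$$

*Step 2: the weight varies slowly.* Let $u=(1-\varepsilon)s$ with $0<\varepsilon\le1$. Equation (S6) gives $\langle L_u^2\rangle,\langle L_s^2\rangle\le e^{C\lambda^2}=d^{o(1)}$. By the exponential martingale inequality, both

$$|\log(L_s/L_u)|\le C\sqrt\varepsilon\,\lambda\log d\qquad\text{and}\qquad L_u\le d^{1/200}\tag{S8}$$

hold outside an event of probability at most $C\exp[-c(\log d)^{4/3}]$. By the Cauchy-Schwarz inequality, this event contributes negligibly to all the averages below. Thus, whenever $\sqrt\varepsilon\lambda\log d\le1$,

$$K(t)=[1+O(\sqrt\varepsilon\,\lambda\log d)]\,\langle L_u|Y|^2\rangle+\text{negligible}.\tag{S9}$$

Taking $\varepsilon=1$, so that $L_u=1$, proves the last assertion of Theorem 2. It also proves Eq. (10) when $\kappa\le d^{1/4}$, because then $\lambda=\kappa^2/d\le d^{-1/2}$. In the rest of this section, assume $\kappa>d^{1/4}$ and set $\varepsilon=d^{-1/8}$.

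*Step 3: level counts at the intermediate time.* We use the resampling proof of Minami's estimate, due to Combes, Germinet and Klein [J. Stat. Phys. **135**, 201 (2009)].

Let $S'=V_uS$, let $\mathcal N$ count its eigenphases in an arc $I$, and let $\mu_k$ be the spectral measure of $|k\rangle$. For $n\ge1$, the element $\langle k|S'^n|k\rangle$ is a polynomial in $e^{i\phi_k}$ without constant term. So the average of $\mu_k(I)$ over $\phi_k$ alone is $|I|/2\pi$.

Let $\mathcal N^{(k)}$ be the count after $\phi_k$ is replaced by an independent copy. Rank-one interlacing gives $\mathcal N-1\le\mathcal N^{(k)}$. Since $\mathcal N=\sum_k\mu_k(I)$,

$$\langle\mathcal N(\mathcal N-1)\rangle\le\sum_k\langle\mu_k(I)\,\mathcal N^{(k)}\rangle=\langle\mathcal N\rangle^2 .$$

Hence $\operatorname{Var}\mathcal N\le\langle\mathcal N\rangle=d|I|/2\pi$.

Now write $P_r=\int_0^{2/(1-r)}\mathbf 1\{P_r>y\}\,\mathrm dy$. Each level set is an arc of length at most $C\sqrt{(1-r)/y}$. If $E_j'$ are the eigenphases of $S'$, Minkowski's inequality gives, for every $\alpha$ and every $0<r<1$,

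$$\Big\langle\Big[\sum_jP_r(E'_j+\alpha)-d\Big]^2\Big\rangle\le\frac{Cd}{1-r}.\tag{S10}$$

*Step 4: decoupling.* Let $m_u$ and $v_u$ be the mean and variance of $Y$ conditional on the phases and on the Brownian path up to time $u$. Theorem 1 applies to them with initial matrix $S'$ and Brownian time $\varepsilon s$. In particular, $v_u\le\min(t,d)$, and likewise $v_0\le\min(t,d)$.

Apply Eqs. (6), (S1) and (S10) with $r=e^{-\varepsilon st/2}$. They give

$$\mathcal E:=\langle\min(t,d)-v_u\rangle\le\min\Big\{t,\ C\sqrt{d+\frac{d^2}{\varepsilon\kappa\tau}}\Big\}\le Cd^{31/32}.$$

In the last step we use the first bound for $\tau\le d^{-1/16}$ and the second bound otherwise.

The conditional variance formula gives $\langle|m_u-m_0|^2\rangle=\langle v_0-v_u\rangle$. Consequently $\langle|m_u-m_0|^2\rangle\le\mathcal E$ and $\langle|v_u-v_0|\rangle\le2\mathcal E$.

Put $F_u=v_u+|m_u|^2$, the conditional mean of $|Y|^2$. Since $\langle|m_0|^2\rangle\le K_s(t)$,

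$$\langle|F_u-F_0|\rangle\le3\mathcal E+2\sqrt{K_s(t)\mathcal E}\le Cd^{-1/64}[K_s(t)+d].$$

We have $\langle L_u|Y|^2\rangle=\langle L_uF_u\rangle$. Also $\langle L_uF_0\rangle=K_s(t)$, because $F_0$ depends only on the phases and $\langle L_u\rangle=1$. The second bound in Eq. (S8) now yields

$$\big|\langle L_u|Y|^2\rangle-K_s(t)\big|\le Cd^{1/200-1/64}[K_s(t)+d].$$

Since $1/64-1/200>1/100$, this estimate and Eq. (S9) prove Eq. (10). ∎

## III. Sum rule

The difficulty is that the law of $T$ changes with $t$. Let $\mathbb P_u$ be the law (7) with $t$ replaced by a real parameter $u\ge\delta d/2$, and put $w=\sqrt d/g=d/\sqrt\kappa$.

With $q_i=e^{-sud_i}$, define

$$\xi_i=d_i(Z_i-1),\qquad \eta_i=d_i\,\partial_x\log p_x(Z_i)\big|_{x=sud_i}=d_i\begin{cases}-1,&Z_i=0,\\[1mm] \dfrac{2q_i}{1-q_i}-(Z_i-1),&Z_i\ge1.\end{cases}$$

Both variables have mean zero. They are uncorrelated, because $\mathbb EZ_i=1$ for every $x$. Summing geometric series gives

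$$\mathbb E\xi_i^2=\mathbb E\eta_i^2=\frac{2d_i^2q_i}{1-q_i}\le\frac{2d_i}{su},\qquad \mathbb E(\xi_i^4+\eta_i^4)\le\frac{Cd_i^4q_i}{(1-q_i)^3}\le\frac{Cd_i}{(su)^3}.$$

Let $\xi=\sum_i\xi_i=T-d$ and $\eta=\sum_i\eta_i$, and denote their common variance by $\sigma_u^2$. Then

$$\sigma_u^2\le Cw^2,\qquad\sum_i\mathbb E(\xi_i^4+\eta_i^4)\le Cw^4/\kappa,\qquad\mathbb E\xi^4\le Cw^4.\tag{S11}$$

The function $u\mapsto\mathbb P_u(T>u)$ tends to zero at infinity and jumps by $-\mathbb P_t(T=t)$ at each integer $t$. Between integers its derivative is $sJ(u)$, where $J(u)=\mathbb E_u[\eta\,\mathbf 1\{T>u\}]$. So for every integer $t_0\ge\delta d/2$,

$$\sum_{t>t_0}\mathbb P_t(T=t)=\mathbb P_{t_0}(T>t_0)+s\int_{t_0}^\infty J(u)\,\mathrm du.\tag{S12}$$

We show that the last term tends to zero. Since $\mathbb E\eta=0$, we may replace the event in $J$ by its complement when $u<d$. The Cauchy-Schwarz inequality and Eq. (S11) then give

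$$|J(u)|\le Cw\min\{1,\ w^2/(u-d)^2\}.\tag{S13}$$

Moreover, $J(u)/w\to0$ uniformly in $u$. To see this, take any sequence of values of $u$. Pass to a subsequence along which $\sigma_u/w$ converges and $(u-d)/w$ converges in $[-\infty,\infty]$.

- If $\sigma_u/w\to0$, the claim follows from $|J|\le\sigma_u$.
- Otherwise, Eq. (S11) and Lyapunov's central limit theorem show that $(\xi,\eta)/w$ converges to two independent, centered, nondegenerate Gaussians. Since $\eta/w$ is bounded in $L^2$, again $J/w\to0$.

Together with Eq. (S13), this gives $s\int|J|\,\mathrm du=o(sw^2)=o(1)$.

By Chebyshev's inequality, $\mathbb P_{t_0}(T>t_0)$ tends to $1$ if $(d-t_0)/w\to\infty$ and to $0$ if $(t_0-d)/w\to\infty$. Equation (S12) therefore shows that the weights $\mathbb P_t(T=t)$, $t\ge\delta d$, have total mass $1+o(1)$. All but $o(1)$ of this mass lies in $|t-d|\le\Omega w$, for any $\Omega\to\infty$.

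Finally, $g^4/[4\sinh^2(st/2)]$ is at most $\delta^{-2}$ for $t\ge\delta d$, and it tends to $1$ when $t/d\to1$. Since $w=o(d)$, Theorem 3(a) follows. ∎

## IV. Tallest peak of a random permutation

For a uniformly random permutation, the numbers $C_\ell$ of cycles of length $\ell$ have joint factorial moments $\prod_\ell\ell^{-m_\ell}$ whenever $\sum_\ell\ell m_\ell\le d$ [17]. In particular, $C_\ell$ has mean $1/\ell$. Because $g\to0$ and $g^2d\to\infty$, the points $x_i=g^2d_i$ converge in distribution to $\Pi$ on compact subsets of $(0,\infty)$. Also, $d-t_\pi$ has mean at most $x_*/g^2=o(d)$, so $t_\pi/d\to1$ in probability.

For $t\ge\delta d$ with $|t-d|\ge d/2$, Eq. (8) and Chebyshev's inequality give $g^4B(t)\le C/\kappa$. It remains to consider $|t-d|<d/2$. There $x_i/2\le std_i\le2x_i$ for small $g$.

Fix a large $L$. Call a cycle *short* if $x_i<1/L$, *long* if $x_i>L$, and *intermediate* otherwise. The probability that some short cycle has $Z_i\ne0$, or some long cycle has $Z_i\ne1$, is at most

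$$\sum_{\rm short}2x_i+\sum_{\rm long}2e^{-x_i/2}.$$

This bound is uniform in $t$, and its mean over $\pi$ is $O(1/L)$. The total length of the short cycles has mean at most $1/(Lg^2)=o(d)$.

By Skorokhod's representation, we may assume that the intermediate $x_i$ converge almost surely to the points of $\Pi\cap[1/L,L]$. Almost surely, these points are finite in number and linearly independent over $\mathbb Q$.

Fix an integer $n_{\max}$. Retain only the configurations with $Z_i=0$ on short cycles, $Z_i=1$ on long cycles, and $Z_i\le n_{\max}$ on intermediate cycles. By linear independence, distinct retained configurations give distinct values of $T$ for all large $d$. All these values are $d+o(d)$ in probability.

The total probability of the discarded configurations tends to zero, uniformly in $t$ and in probability over $\pi$, as $d$, $n_{\max}$ and $L$ tend to infinity in that order. Up to an error that vanishes in the same sense, $g^4B(t)$ is thus zero except at the retained values of $T$. At each of those values it equals

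$$\prod_{\rm intermediate}p_{x_i}(Z_i).\tag{S14}$$

The equation $e^{-x}=(1-e^{-x})^2$ has the unique positive solution $x_*$. So $p_x(n)$ is largest at $n=0$ for $x<x_*$ and at $n=1$ for $x>x_*$. The configuration that maximizes (S14) therefore has $T=t_\pi$.

The function $-\log\max_np_x(n)$ is positive and integrable against $\mathrm dx/x$. Hence the maximal product converges, as $L\to\infty$, to $\mathcal H\in(0,1)$.

Finally, consider the ratio of the second largest value of $p_x(\cdot)$ to the largest. It is less than one for $x\ne x_*$, and it tends to zero as $x\to0$ or $x\to\infty$. Its supremum over $\Pi$ is thus almost surely less than one. The maximal product therefore exceeds all the others by a positive amount that does not depend on $L$ or $n_{\max}$. This proves Theorem 3(b). ∎

## V. Cycles of equal length

There are $N=d/\ell$ cycles. Put $x=st\ell$, $q=e^{-x}$, and $x_0=sd\ell\sim g^2\ell$.

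If $a>2b$, then $x_0$ grows as a power of $d$. At $t=d$ we have $\mathbb P(T\ne d)\le2Ne^{-x_0}\to0$, so $B(d)\sim g^{-4}$. The bound $B(t)\le(\delta g^2)^{-2}$ completes this case.

Now let $a<2b$. Then $x_0\to0$, while $Nx_0\sim\kappa=d^{1-2b}$. The generating function of one population is

$$f(z)=\mathbb Ez^{Z}=z+\frac{q(1-z)^2}{1-qz}.\tag{S15}$$

For $0<x\le1$ and $|\alpha|\le\pi$,

$$1-|f(e^{i\alpha})|^2=\frac{4q(1-q)(1-\cos\alpha)}{|1-qe^{i\alpha}|^2}\ge\frac{cx\alpha^2}{x^2+\alpha^2}.\tag{S16}$$

For $\delta d\le t\le2d$, use Fourier inversion and split the integral at $|\alpha|=x$:

$$\mathbb P(T=t)\le\int_{-\pi}^{\pi}|f(e^{i\alpha})|^N\frac{\mathrm d\alpha}{2\pi}\le C\sqrt{x/N}+e^{-cNx}\le\frac{Cg\ell}{\sqrt d}.\tag{S17}$$

For $t>2d$, put $y=x_0/10$. Since $q\le e^{-2x_0}$, Eq. (S15) gives $f(e^y)\le e^{3y/2}$ for small $x_0$. Markov's inequality then yields

$$\mathbb P(T=t)\le\mathbb P\Big(\sum_iZ_i\ge2N\Big)\le e^{-Ny/2}\le e^{-c\kappa}.$$

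Together these bounds show that $B(t)\le C\ell/(g^3\sqrt d)$ for all $t\ge\delta d$.

It remains to evaluate $B(d)$. At $t=d$, substitute $\alpha=v\sqrt{x_0/N}$. For fixed $v$ we have $\alpha/x_0\to0$, so Eq. (S15) gives

$$e^{-i\alpha}f(e^{i\alpha})=1-[1+o(1)]\,v^2/N.$$

By Eq. (S16), the $N$th power of this function is bounded in modulus by $e^{-cv^2}$ for $|\alpha|\le x_0$ and by $e^{-c\kappa}$ elsewhere. Dominated convergence now gives

$$\mathbb P(T=d)=\int_{-\pi}^\pi\big[e^{-i\alpha}f(e^{i\alpha})\big]^N\frac{\mathrm d\alpha}{2\pi}\sim\sqrt{\frac{x_0}{4\pi N}}\sim\frac{g\ell}{\sqrt{4\pi d}}.$$

Dividing by $4\sinh^2(sd/2)\sim g^4$ proves Theorem 4. ∎
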